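# The Number of Cutting Plane Rounds for the Semidefinite Max-Cut Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the method that strengthens the semidefinite relaxation of max-cut by adding violated triangle inequalities in rounds. Each relaxation is solved exactly or to high accuracy, and we count the rounds until the bound given by all triangle inequalities is reached to that accuracy. If the $k$ most violated inequalities are added in each round and none is dropped, the worst case on $n$ nodes is $\Theta(n^2+n^3/k)$ rounds. No rule for selecting violated inequalities improves on the order $n^2$. If the most violated inequalities are added and inactive ones are dropped in every round, then $2^{\Omega(n)}$ rounds can be necessary, even when every violated inequality is added. The lower bounds hold on unweighted graphs of bounded degree, whichever solutions the solver returns.

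Key words: semidefinite programming, max-cut relaxations, triangle inequalities, cutting plane methods, lower bounds.

AMS 2020 Subject Classification: Primary 90C22, Secondary 90C27, 90C60

## 1 Introduction

Triangle inequalities improve the semidefinite bound for max-cut considerably, but there are too many of them to impose at once. They are therefore generated as they become violated. We ask how long this can take.

Let $L$ be the Laplacian matrix of a graph on $n$ nodes and let $e$ be the vector of ones. For a symmetric matrix $X$ we write $Y=4X$. Any three nodes $a,b,c$ give four *triangle inequalities*,

$$1+Y_{ab}+Y_{ac}+Y_{bc}\ge 0,\qquad 1+Y_{ab}-Y_{ac}-Y_{bc}\ge 0, \tag{1.1}$$

and the two obtained from the second by permuting the nodes. For a set $W$ of triangle inequalities we consider

$$\mathrm{P}(W)\qquad
\begin{array}{ll}
\text{maximize} & \operatorname{tr} LX\\
\text{subject to} & \operatorname{diag}(X)=\tfrac14 e\\
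& X \text{ satisfies the inequalities in } W\\
& X\succeq 0 .
\end{array}$$

Its optimal value is $\omega(W)$. The value with all $4\binom n3$ inequalities is $\omega^*$.

Our motivation is the experiment of Helmberg, Rendl, Vanderbei and Wolkowicz [9, Section 6.1]. They compute $\omega^*$ by an interior-point method, bringing in triangle inequalities in order of violation. On their harder instances the total number of iterations hardly grows with $n$. Since each round of new inequalities costs at least one iteration, a guarantee of this kind would require a small bound on the number of rounds.

We prove that there is no such bound when the relaxations are solved accurately.

- Every rule that adds only violated inequalities needs $\Omega(n^2)$ rounds in the worst case, already at inverse polynomial accuracy (Theorem 4).
- If the $k$ most violated inequalities are added and none is dropped, the worst case is $\Theta(n^2+n^3/k)$ rounds at accuracy $2^{-Cn}$ or better, where $C$ is a constant (Theorem 5).
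- If the most violated inequalities are added and inactive ones are dropped in every round, then at such accuracy $2^{\Omega(n)}$ rounds can be necessary. This holds however many inequalities are added at a time (Theorem 6).

The examples are unweighted graphs of bounded degree. They are asymptotic, with large constants, and the bound moves only slightly during the runs. We make no claim about implementations that separate at inaccurate iterates or stop when progress is slow. The details of the separation are omitted in [9], so we fix a precise model in Section 2.

We end this section with related work. The relaxation is due to Poljak and Rendl [12]. Adding violated triangle inequalities and removing inactive ones is central to the methods of Helmberg and Rendl [8] and of Rendl, Rinaldi and Wiegele [14]. We know of no earlier nontrivial lower bound on the number of rounds. Exponential examples for Kelley's method [11, Section 3.3] use exponentially many different cuts, whereas only $O(n^3)$ are available here. For perfect matchings, a carefully designed cutting plane method that drops cuts is polynomial [3].

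Our upper bound uses an argument of Clarkson [4]. The counter in Section 5 descends from Klee and Minty [10]. Exponential examples against rules that use all improving moves at once were given by Schurr and Szabó [15] for abstract cubes, and by Friedmann [7] and Fearnley [6] for strategy and policy iteration.

Bhardwaj [1] uses cliques to prescribe the optimal solutions of $\mathrm P(\emptyset)$. Bhardwaj, Chen and Narayanan [2] encode general semidefinite feasibility in such optimal sets, also for unweighted graphs. We need an encoding of linear size that is not disturbed by triangle inequalities on its auxiliary nodes. To obtain one we spread each variable over many nodes, in the spirit of Raghavendra and Weitz [13].

### 1.1 Preliminaries

The *slack* of a triangle inequality is its left hand side in (1.1), and its *violation* is the negative of the slack. The four inequalities on $a,b,c$ are equivalent to

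$$|Y_{ac}-Y_{bc}|\le 1-Y_{ab},\qquad |Y_{ac}+Y_{bc}|\le 1+Y_{ab}. \tag{1.2}$$

In particular they hold if $|Y_{ab}|+|Y_{ac}|+|Y_{bc}|\le1$.

We view a feasible $Y$ as the Gram matrix of unit vectors, one for each node. All vectors lie in a Euclidean space of unrestricted dimension, and $|v|$ is the length of $v$. The matrix of ones is $J$.

Fix a constant $K\ge 2$. An affine function, equation or inequality is *short* if it has at most $K$ terms and all its data are integers of absolute value at most $K$. Fixed denominators are cleared without comment. The positive constants $c$ and $C$, and those implicit in $O(\cdot)$, may depend on $K$. In every application $K$ is an absolute constant.

We use Hoffman's error bound in the following form [5]. Let $A$ be an integer matrix with $N$ columns whose subdeterminants are at most $\Delta$ in absolute value. If $Ax\le b$ is solvable and $A\tilde x\le b+\rho e$ with $\rho\ge0$, then

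$$\|x-\tilde x\|_\infty\le N\Delta\rho\quad\text{for some } x \text{ with } Ax\le b. \tag{1.3}$$

If the rows of $A$ have bounded length, Hadamard's inequality gives $\Delta=2^{O(N)}$.

## 2 The Cutting Plane Method

Fix an accuracy $\xi\ge0$. A *$\xi$-solution* of $\mathrm P(W)$ is a feasible $X$ with $\operatorname{tr}LX\ge\omega(W)-\xi$. A *run* starts from $W_0=\emptyset$, and its round $j=0,1,\dots$ has three steps.

1. Compute a $\xi$-solution $X_j$ of $\mathrm P(W_j)$.
2. Choose the set $W_j'\subseteq W_j$ of inequalities to be kept.
3. Choose a set $V_j$ of triangle inequalities violated by $X_j$, and put $W_{j+1}=W_j'\cup V_j$.

The *length* of the run is the least $j$ with $\omega(W_j)\le\omega^*+\xi$, or infinity if there is none. This condition holds at the latest when $X_j$ violates no triangle inequality. We distinguish the following rules.

- A run is *greedy* if no inequality outside $V_j$ is more violated than one in $V_j$. It is *$k$-greedy* if, in addition, $V_j$ has $k$ members, or consists of all violated inequalities when there are fewer than $k$.
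- A run is *cumulative* if $W_j'=W_j$ for all $j$.
- A run is *$\vartheta$-purging* if, for all $j$, no member of $W_j'$ has slack greater than $\vartheta$ at $X_j$, and $X_j$ is still a $\xi$-solution of $\mathrm P(W_j')$.

For $\xi=0$, dropping all inequalities with positive slack is $\vartheta$-purging for every $\vartheta\ge0$. So is dropping all inequalities whose multipliers vanish in a given optimal dual solution.

If $\omega(W)\le\omega^*+\xi$, then an optimal solution of the full relaxation is a $\xi$-solution of $\mathrm P(W)$. Consequently,

$$\text{if every $\xi$-solution of $\mathrm P(W)$ violates a triangle inequality, then } \omega(W)>\omega^*+\xi. \tag{2.1}$$

All our lower bounds use (2.1). The upper bound comes from duality.

**Lemma 1** *For arbitrary edge weights and any $\xi\ge0$, a cumulative $k$-greedy run has length at most $\binom n2+1+\frac4k\binom n3$.*

**Proof.** The matrix $X=I/4$ satisfies all triangle inequalities strictly. Hence there is a nonnegative combination $g$ of their slacks such that $\operatorname{tr}LX+g(X)\le\omega^*$ for every $X$ feasible for $\mathrm P(\emptyset)$. The slacks are affine functions of $\binom n2$ variables. By Carathéodory's theorem we may assume that $g$ involves a set $B$ of at most $\binom n2+1$ inequalities.

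While $\omega(W_j)>\omega^*+\xi$ we have $\operatorname{tr}LX_j>\omega^*$, so $X_j$ violates a member of $B$. The round then adds either $k$ new inequalities or all violated ones. In the second case it adds a new member of $B$. □

## 3 Constructing the Graphs

### 3.1 Vector Programs

A *vector program* minimizes $|v_1|^2$ over vectors $v_1,\dots,v_N$, subject to short equations and inequalities in the inner products $\langle v_a,v_b\rangle$. Some of the vectors other than $v_1$ are declared *visible* and must have unit length. The rest are *hidden*. The *size* is the number of vectors plus the number of constraints.

A feasible solution is *tame* if all its vectors have length at most $K$, and $|\langle v_a,v_b\rangle|\le1-1/K$ for any two different visible indices.

A scalar variable can be represented as $|v|^2-|v'|^2$ with two hidden vectors. A linear relation $q=0$ among boundedly many vectors can be written as $|q|^2=0$. We use both devices freely.

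The next lemma turns a vector program into a graph on which only the triangle inequalities among visible nodes matter.

**Lemma 2** *Consider a vector program of size $S$, an integer $T\ge1$, and $n\ge C(S+T)$. There is an unweighted graph with $n$ nodes and maximum degree at most $C$, containing a node for each visible vector, with the following property.*

*Let $W$ be any set of triangle inequalities. Suppose that a tame solution of value $\varphi$ satisfies those members of $W$ whose three nodes are visible. Then every $8^{-T}$-solution $X$ of $\mathrm P(W)$ determines, without reference to $W$, vectors $\tilde v_1,\dots,\tilde v_N$ of length $O(1)$ such that*

*(i) the Gram matrix of the visible vectors is the corresponding submatrix of $4X$;*

*(ii) all constraints hold up to an error $O(S2^{-T})$;*

*(iii) $|\tilde v_1|^2\le\varphi+2^{-T}$.*

**Proof.** We work with *unit symbols*, whose values must be unit vectors, and *free symbols*. Initially these are the visible and the hidden vectors. We transform the program in five steps and extend the tame solution at each step.

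*Step 1: orthogonality conditions.* Turn each inequality into an equation by adding the squared length of a new free symbol. Then introduce a unit symbol $o$. For each term $\langle v_a,v_b\rangle$ of an equation, introduce a free symbol $r$ and require

$$\langle v_a+r,\,v_b-o\rangle=0,\qquad \langle v_a,o\rangle=0,\qquad\langle r,v_b\rangle=0 .$$

These conditions imply $\langle v_a,v_b\rangle=\langle r,o\rangle$. An equation with coefficients $c_l$ and right hand side $\beta$ thus becomes $\langle\sum_l c_lr_l-\beta o,\,o\rangle=0$.

To extend the tame solution, take $o$ orthogonal to all earlier vectors and $r=\langle v_a,v_b\rangle o$.

*Step 2: linear relations.* Let $H$ be the third Kronecker power of the $4\times4$ matrix $\frac12J-I$. It is symmetric and orthogonal, its row sums are $1$, and its entries are $\pm\frac18$. Let $M$ be a large integer constant. Replace each condition $\langle q,q'\rangle=0$ by new unit symbols $s_i,s_i'$, $1\le i\le64$, and the relations

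$$\frac1{64}\sum_i s_i=\frac{q+q'}M,\qquad s_i'=\sum_jH_{ij}s_j-\frac{2q'}M . \tag{3.1}$$

They imply

$$0=\sum_i|s_i|^2-\sum_i|s_i'|^2=\frac{256}{M^2}\langle q,q'\rangle . \tag{3.2}$$

Conversely, suppose that $\langle q,q'\rangle=0$, and put $\rho=|q+q'|/M=|q-q'|/M$. We choose $M$ so that $\rho\le1/(2K)$ for tame solutions. In new coordinates take vectors $\nu_1,\dots,\nu_{64}$ with Gram matrix $(64I-J)/63$, and set

$$s_i=\frac{q+q'}M+\sqrt{1-\rho^2}\,\nu_i,\qquad s_i'=\frac{q-q'}M+\sqrt{1-\rho^2}\sum_jH_{ij}\nu_j .$$

These are unit vectors satisfying (3.1). The entries of $(64H-J)/63$ are at most $\frac17$ in absolute value. Hence any two of these 128 vectors have inner product at most $\frac17+\rho^2<\frac13$ in absolute value. Their inner products with all other unit symbols are at most $\rho$ in absolute value.

*Step 3: unit coefficients.* We now have $O(S)$ linear relations, each with boundedly many bounded integer coefficients. For each symbol $x$ introduce free symbols $x^1,x^2,\dots$ and the relations

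$$x+x^1=0,\qquad x^1+x^2=0,\qquad\dots$$

These provide copies of $x$ and of $-x$. In each earlier relation, replace a term $\gamma x$ by $|\gamma|$ copies of the appropriate sign. Use no copy twice, and never use two consecutive copies. This takes $O(S)$ symbols in total.

Every relation now says that the symbols of some set $R$ sum to zero. Let $\Phi_0$ be the sum of $|\sum_{x\in R}x|^2$ over these sets. The extended tame solution has $\Phi_0=0$.

*Step 4: the objective.* Put $a_0=v_1$, introduce free symbols $a_i,b_i,b_i'$ for $1\le i\le T$, and add the sets

$$\{a_{i-1},b_i,b_i'\},\quad\{a_i,b_i\},\quad\{a_i,b_i'\}\quad(1\le i\le T),\qquad\{a_T\}.$$

Denote the sums over the first three sets by $\rho_i,\rho_i',\rho_i''$. Let $\Phi_1$ be the sum of the squared lengths of all $3T+1$ sums. We have the identity

$$a_0=\sum_{i=1}^T2^{i-1}(\rho_i-\rho_i'-\rho_i'')+2^Ta_T .$$

The Cauchy–Schwarz inequality therefore gives

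$$\Phi_1\ge\kappa|v_1|^2,\qquad\kappa:=\frac1{2\cdot4^T-1}. \tag{3.3}$$

Equality holds for $a_i=2^{-i}(1-\kappa(4^i-1))a_0$ and $b_i=b_i'=-a_i-\kappa2^{i-1}a_0$. We extend the tame solution by these values. All its vectors still have length $O(1)$.

At this point two sets share at most one symbol, each set contains at most one unit symbol, and each symbol lies in at most three sets.

*Step 5: the graph.* Let $t\ge8$ be a large integer constant. A unit symbol becomes one node. A free symbol becomes a *cloud* of $t^2$ nodes, indexed by $(\alpha,\beta)\in\mathbb Z_t^2$. A cloud has three partitions into $t$ lines, given by the values of $\alpha$, of $\beta$ and of $\alpha+\beta$. Assign different partitions to the sets that contain the symbol.

For each set $R$ and each $i\in\mathbb Z_t$, form a clique from the unit node of $R$, if there is one, and the $i$-th assigned line of each cloud of $R$. Two cliques share at most one node. Their union is therefore a simple graph of bounded degree with $O(S+T)$ nodes. Add isolated nodes to reach $n$.

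Let $X$ be feasible, with unit vectors $u_a$ at the nodes. A clique $Q$ contributes $\frac14(|Q|^2-|\sum_{a\in Q}u_a|^2)$ to $\operatorname{tr}LX$. Give a unit symbol the vector of its node. Give a free symbol the sum over its cloud divided by $t$, which has length at most $t$. The $t$ clique sums belonging to $R$ then have average $\sum_{x\in R}x$. With $\Omega_0=\frac14\sum_Q|Q|^2$, we get

$$\operatorname{tr}LX\le\Omega_0-\frac t4(\Phi_0+\Phi_1). \tag{3.4}$$

We next realize the tame solution with equality in (3.4). Let $E_1,E_2,E_3$ be the matrices that average over the lines of the three partitions. Then

$$\Pi=I-E_1-E_2-E_3+2J/t^2$$

is the orthogonal projector onto the arrays whose line sums all vanish. Its diagonal entries are $1-3/t+2/t^2$, and its other entries are at most $1/t$ in absolute value. Let $\nu_a$ be its normalized columns, placed in new coordinates for each cloud. In the cloud of a symbol with value $x$, put

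$$u_a=x/t+\sqrt{1-|x|^2/t^2}\;\nu_a .$$

Every line sums to $x$, so equality holds in (3.4). Isolated nodes receive new orthogonal unit vectors.

For $t$ large enough, a node that is not visible has inner product at most $1/(2K)$ in absolute value with each visible node, and at most $\frac13$ with every other node. By tameness and the remark after (1.2), all triangle inequalities involving such a node hold. We have thus found a feasible point of $\mathrm P(W)$ of value $\Omega_0-\frac t4\kappa\varphi$.

Now let $X$ be any $8^{-T}$-solution. By (3.3) and (3.4), the values that it gives to the symbols satisfy

$$\Phi_0+\kappa|\tilde v_1|^2\le\kappa\varphi+\tfrac4t\,8^{-T}.$$

This proves (iii) and shows that $\Phi_0=O(4^{-T})$. Summing errors along the chains of copies, we find that (3.1) holds up to $O(S2^{-T})$. All vectors are bounded, so (3.2) and Step 1 give (ii). Statement (i) holds by definition. □

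### 3.2 Linear Programs

We now consider linear programs with two kinds of constraints. The *hard* constraints are always present. The *soft* constraints will correspond to triangle inequalities.

A *block of order $q$* is given by short affine functions $f_{l,i}$, where $1\le l\le6$ and $1\le i\le q$. It consists of the $q^6$ soft constraints

$$f_{1,i_1}(x)+\dots+f_{6,i_6}(x)\le0 . \tag{3.5}$$

A single short constraint is a block of order one. We will represent a block with only $O(q^2)$ nodes.

**Lemma 3** *Consider the problem of minimizing $x_1$ over a polytope in $[-K,K]^N$, $N\le S$, described by at most $S$ short hard constraints. Let at most $S/q^2$ blocks of order $q$ be given, and suppose that some point of the polytope satisfies all soft constraints.*

*For $n\ge CS$ there is an unweighted graph with $n$ nodes and maximum degree at most $C$, with a separate triangle inequality for each soft constraint, such that the following holds. Let $\mathrm{LP}(W)$ be the linear program with those soft constraints whose triangle inequalities lie in $W$. Let $X$ be a $2^{-CS}$-solution of $\mathrm P(W)$.*

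*(i) There is an optimal solution $x$ of $\mathrm{LP}(W)$ such that, for every soft constraint $f\le0$, the violation of its triangle inequality at $X$ is within $\varepsilon2^{-S}$ of $\varepsilon f(x)$. Here $\varepsilon>0$ depends only on $q$ and $K$.*

*(ii) If $X$ is also a $2^{-CS}$-solution of $\mathrm P(W')$, then $\mathrm{LP}(W)$ and $\mathrm{LP}(W')$ have the same optimal value.*

**Proof.** Choose a power of two $\varepsilon=\Theta(1/q)$ such that $\varepsilon|f_{l,i}|\le1/(24q)$ on $[-K,K]^N$. We form a vector program with the scalars $x$, the hard constraints, and the equation $|v_1|^2=x_1+K$. The scalars $\varepsilon f_{l,i}(x)$ are obtained by repeated halving.

For each block introduce hidden vectors $g_1,g_2,g_3$ and $d_{l,i}$, with

$$|g_a|^2=\tfrac13,\qquad|d_{l,i}|^2=\tfrac16,\qquad\langle d_{l,i},d_{l+2,j}\rangle=-\varepsilon f_{l,i}(x).$$

Here $l$ is taken modulo 6 and $a$ modulo 3. All other pairs of these vectors are required to be orthogonal. The visible vectors of the block form three groups,

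$$v_{a,i,j}=g_a-g_{a+1}+d_{2a-1,i}+d_{2a,j}\qquad(a=1,2,3;\ 1\le i,j\le q).$$

The program has size $O(S)$. Between groups we have

$$\langle v_{a,i,j},v_{a+1,i',j'}\rangle=-\tfrac13-\varepsilon f_{2a-1,i}(x)-\varepsilon f_{2a,j}(x). \tag{3.6}$$

We assign to (3.5) the first inequality of (1.1) on the nodes $v_{1,i_1,i_2}$, $v_{2,i_3,i_4}$, $v_{3,i_5,i_6}$. By (3.6), its violation is $\varepsilon$ times the left hand side of (3.5).

Every $x$ in the polytope extends to a tame solution that satisfies all unassigned triangle inequalities on visible nodes. Indeed, the prescribed Gram matrix of the hidden vectors of a block is diagonally dominant, so it can be realized. We place different blocks in orthogonal subspaces. Within a group, $1-Y$ is one sixth of the Hamming distance of the index pairs. Between groups, $Y$ is within $\frac1{12}$ of $-\frac13$. There are four kinds of triples to check.

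- For three nodes of one group, the entries are positive and the Hamming distance is a metric.
- For two nodes of one group and one of another, (1.2) holds because the first two have inner product between $\frac23$ and $\frac56$.
- For one node from each group, the three unassigned inequalities have slack greater than $1$.
- A triple meeting several blocks has at least two zero entries.

We may therefore apply Lemma 2 to the extension of an optimal solution of $\mathrm{LP}(W)$. It yields scalars $\tilde x$ that depend only on $X$. The relations defining the visible vectors hold up to $O(\sqrt{S2^{-T}})$. Hence the following statements hold up to an error $S^{O(1)}2^{-T/2}$:

- each assigned violation, divided by $\varepsilon$, equals $f(\tilde x)$;
- $\tilde x$ satisfies the constraints of $\mathrm{LP}(W)$;
- $\tilde x_1$ is at most the optimal value of $\mathrm{LP}(W)$.

By (1.3), $\tilde x$ is within $2^{O(S)-T/2}$ of an optimal solution. Taking for $T$ a large multiple of $S$ proves (i).

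The optimal values of all programs $\mathrm{LP}(W)$ are rationals with denominators $2^{O(S)}$, so different values differ by at least $2^{-O(S)}$. In (ii) both values are within $2^{O(S)-T/2}$ of $\tilde x_1$. For a large enough multiple they coincide. □

## 4 Polynomial Lower Bounds

### 4.1 Arbitrary Selection Rules

Our aim is a chain of $p^2$ triangle inequalities on $O(p)$ nodes, of which at most one is violated at any time. The chain will compare consecutive coordinates of $p$ vectors in an orthogonal system.

Lemma 2 does not let us impose the $\Theta(p^2)$ orthogonality conditions as constraints. We let other triangle inequalities enforce them instead, and we keep the chain slack until this has happened.

Let $p$ be a large power of two, and put $s=1/(8p)$ and $\delta=s/(2p^2)$. Take hidden unit vectors $w_1,\dots,w_{32p}$ and $u_1,\dots,u_p$. From pairwise disjoint sets of the $w_\alpha$ form

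- vectors $b_0,\dots,b_p$, each one quarter of a sum of 8 of them;
- vectors $g_1,\dots,g_p$, each one quarter of a sum of 16 of them.

Put $a_i=b_i-b_{i-1}$ for $1\le i\le p$. A pair $\alpha\ne\beta$ is *tied* if $w_\alpha$ and $w_\beta$ occur in the same $a_i$ or in the same $g_j$. We require $\langle w_\alpha,w_\beta\rangle=0$ for tied pairs, so that $a_i$ and $g_j$ are unit vectors. With

$$h=\sum_{\alpha<\beta}\langle w_\alpha,w_\beta\rangle,\qquad y_{ij}=\langle b_i,u_j\rangle,$$

the program is

$$\begin{array}{ll}
\text{minimize}&\psi:=h-\sum_j\langle u_j,g_j\rangle\\
\text{subject to}&h\le0\\
&y_{01}\ge s+6h\\
&y_{0,j+1}\ge y_{pj}+6h\qquad(1\le j<p).
\end{array}\tag{4.1}$$

To define the visible vectors, take two further triples $f_0,f_1,f_2$ and $f_0',f_1',f_2'$. The triples are required to be orthogonal to each other and to all $w_\alpha$ and $u_j$. The vectors $f_0,f_0'$ have unit length, and the other four have squared length $\frac{99}{100}$. Inner products within a triple are $-\frac13$, except that

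$$\langle f_1',f_2'\rangle=-\tfrac13+\tfrac1{100}(\delta-6h).$$

There are six *types* of visible vectors:

$$f_0,\quad f_1+\tfrac1{10}w_\alpha,\quad f_2+\tfrac1{10}w_\beta,\qquad f_0',\quad f_1'+\tfrac1{10}a_i,\quad f_2'+\tfrac1{10}u_j .$$

The first inequality of (1.1) on the first three types is the *setup inequality* $(\alpha,\beta)$. On the last three types it is the *chain inequality* $(i,j)$. Their slacks are

$$\tfrac1{100}\langle w_\alpha,w_\beta\rangle\qquad\text{and}\qquad\tfrac1{100}\,(y_{ij}-y_{i-1,j}+\delta-6h). \tag{4.2}$$

We order the pairs $(i,j)$ by $j$ first and then by $i$.

This is a vector program of size $O(p)$. The mean $\bar w$ of the $w_\alpha$ is computed by a binary tree of averages. From it we get $h=16p\,(32p|\bar w|^2-1)$ by repeated doubling. Averaging and halving also produce $s$, $\delta$ and the objective $|v_1|^2=2+\psi/p$. All intermediate values are bounded in the following two families of solutions.

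*Solution A*, for an untied pair $\alpha\ne\beta$. The vectors $w$ are orthonormal except that $\langle w_\alpha,w_\beta\rangle=-\frac13$, and $u_j=g_j$. Then $h=-\frac13$ and $\psi=-\frac13-p$. Among the inequalities (4.2), only the setup inequalities $(\alpha,\beta)$ and $(\beta,\alpha)$ fail.

*Solution B*, for a chain inequality $(i_0,j_0)$. The vectors $w$ are orthonormal. For $0\le i\le p$ and $1\le j\le p$ put

$$y^*_{ij}=\begin{cases}s-\delta\,((j-1)p+i)&\text{if $(i,j)$ precedes $(i_0,j_0)$,}\\0&\text{otherwise,}\end{cases}$$

and

$$u_j=\gamma_jg_j+2\sum_iy^*_{ij}b_i,\qquad\gamma_j=\Big(1-2\sum_i(y^*_{ij})^2\Big)^{1/2}.$$

The nonzero $y^*_{ij}$ lie in $[s/2,s]$, and the second summand of $u_j$ has length at most $\frac14$. Among the inequalities (4.2), only the chain inequality $(i_0,j_0)$ fails. Its violation is at least $(s/2-\delta)/100$, and all later chain inequalities have slack $\delta/100$.

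Both solutions satisfy (4.1). The Gram matrices of the two triples are diagonally dominant, so they can be realized.

We check that both solutions satisfy all remaining triangle inequalities on visible nodes. For three different types, each entry is within $0.04$ of $-\frac13$ or of $0$, and only the inequalities (4.2) can fail. If two nodes have the same type, the only inequalities in doubt are of the first kind in (1.2). They read

$$|\langle x-x',x''\rangle|\le1-\langle x,x'\rangle . \tag{4.3}$$

Here $x\ne x'$ both belong to one of the families $\{w_\alpha\}$, $\{a_i\}$, $\{u_j\}$, while $x''$ is zero or belongs to any of them. If $x''$ equals $x$ or $x'$, then (4.3) is an equality. Otherwise we use two facts. Inner products of different $a_i$ lie in $[-\frac{25}{48},\frac1{48}]$. All other inner products of different members of the three families lie in $[-\frac13,\frac13]$. These facts give (4.3), and they also show that both solutions are tame.

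**Theorem 4** *There are constants $c,C>0$ such that, for every large $n$, some unweighted graph with $n$ nodes and maximum degree at most $C$ has the following property. Every run with $\xi\le n^{-C}$ has length at least $cn^2$, whichever violated inequalities it adds and whichever inequalities it drops.*

**Proof.** Apply Lemma 2 to the program above. Let $W$ omit at least one chain inequality, and let $X$ be an $8^{-T}$-solution of $\mathrm P(W)$. We claim that $X$ violates some triangle inequality, and that it violates at most one chain inequality.

We use the vectors supplied by Lemma 2 and omit the tildes. The signs $\approx$, $\lesssim$, $\gtrsim$ allow errors $p^{O(1)}2^{-\Omega(T)}$. With $T$ a large constant multiple of $\log p$, these errors are $o(p^{-3})$.

Suppose first that, for some untied pair, $W$ contains neither of the two setup inequalities. Comparison with Solution A gives $\psi\lesssim-\frac13-p$. Since $\langle u_j,g_j\rangle\lesssim1$, we get $h\lesssim-\frac13$. So some $\langle w_\alpha,w_\beta\rangle$ is at most $-\Omega(p^{-2})$, and its setup inequality is violated. Also $y_{ij}-y_{i-1,j}\approx\langle a_i,u_j\rangle\gtrsim-1$. By (4.2), every chain inequality has positive slack.

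Otherwise $\langle w_\alpha,w_\beta\rangle\gtrsim0$ for all $\alpha\ne\beta$. Together with $h\lesssim0$, this shows that all these inner products, and $h$ itself, are $\approx0$. Bessel's inequality then gives

$$\langle u_j,g_j\rangle^2+2\sum_iy_{ij}^2\lesssim1 . \tag{4.4}$$

Let $(i_0,j_0)$ be the first chain inequality outside $W$. The earlier ones and (4.1) give $y_{ij}\gtrsim y^*_{ij}$ for all pairs preceding $(i_0,j_0)$. By (4.4), $\langle u_j,g_j\rangle\lesssim\gamma_j$ for every $j$.

Comparison with Solution B gives $\sum_j\langle u_j,g_j\rangle\gtrsim\sum_j\gamma_j$. Hence $\langle u_j,g_j\rangle\approx\gamma_j$ for every $j$, and (4.4) forces $y_{ij}\approx y^*_{ij}$ for all $i,j$. Thus $X$ violates the chain inequality $(i_0,j_0)$ and no later one. The earlier ones belong to $W$ and are satisfied. This proves the claim.

Each round therefore adds at most one chain inequality, until all $p^2$ are present. By (2.1) the length is at least $p^2$. The construction needs $O(p)$ nodes, so we can take $p=\Theta(n)$. Finally, $8^{-T}\ge n^{-C}$ for a suitable $C$. □

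### 4.2 The Most Violated Inequalities

We now construct a linear program on which the most violated rule generates $r^6$ soft constraints, one after another. Let $r$ be a large even integer and let $\tau$ be the largest power of two with $\tau r^6\le1$. Put $\theta_l=(r^l-1)\tau$.

For $l=0,\dots,6$ we define a polytope $P_l$, an order of its variables, and a list $F_l$ of $r^l$ affine functions. For $l=0$ there are no variables, and the list consists of the zero function.

For $l\ge1$, take two copies of $(P_{l-1},F_{l-1})$ on disjoint variables, called even and odd. Add variables

$$2\ge\sigma_1\ge\dots\ge\sigma_{r-1}\ge0,$$

and put $\sigma_r=\sigma_{r+1}=0$. The order is $\sigma_{r-1},\dots,\sigma_1$, followed by the variables of the two copies. The list $F_l$ consists of

$$f_{(b,i)}=(r-b)r^{l-1}\tau-\sigma_b-3\sigma_{b+1}+f_i^{[b]}\qquad(1\le b\le r,\ 1\le i\le r^{l-1}), \tag{4.5}$$

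where $f_i^{[b]}$ is the $i$-th function of the copy with the parity of $b$. The list is ordered by $b$ first and then by $i$. We call the functions with a given $b$ *row $b$*.

Three properties follow directly by induction. The last function of $F_l$ is zero. All functions are at most $\theta_l$ on $P_l$. All are nonpositive at the point where every variable equals $2$.

We also claim the following, where $f_1,f_2,\dots$ enumerates $F_l$.

(∗) *Let $1\le v\le2-\theta_l$ and $1\le j\le r^l$. The system $v+f_i\le0$, $i<j$, has a solution in $P_l$. At its lexicographically smallest solution, $f_j\ge f_i+\tau$ for every $i\ne j$.*

This is trivial for $l=0$. For $l\ge1$, let $j$ correspond to $(b,i)$, and put $v_a=v+(r-a)r^{l-1}\tau$ for $1\le a\le r$. Then $1\le v_a\le2-\theta_{l-1}$. Consider the values

$$\sigma_a=0\quad(a\ge b),\qquad\sigma_a=v_{b-1}\quad(a<b). \tag{4.6}$$

With these values, the constraints of the rows $a\le b-2$ hold whatever the variables of the copies are, because their left hand sides are at most $2-4$. Row $b-1$, if present, requires that all functions of one copy be nonpositive, which is possible. Row $b$ imposes on the other copy the system of (∗) with $v_b$ and $i$. So (4.6) extends to a solution.

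No solution has lexicographically smaller values of $\sigma$. Indeed, if $b>1$ and $\sigma_b=0$, the last function of row $b-1$ forces $\sigma_{b-1}\ge v_{b-1}$, and the $\sigma_a$ are monotone. Once (4.6) is fixed, the two copies are minimized independently.

By induction, $f_{(b,i)}$ exceeds the rest of row $b$ by at least $\tau$. In particular it is at least the last function of that row, which equals $(r-b)r^{l-1}\tau$. Functions of earlier rows are at most $-v\le-1$. Functions of later rows are at most

$$(r-b-1)r^{l-1}\tau+\theta_{l-1}=(r-b)r^{l-1}\tau-\tau .$$

This proves (∗).

**Theorem 5** *There are constants $c,C>0$ such that, for every large $n$ and every $k\ge1$, some unweighted graph with $n$ nodes and maximum degree at most $C$ has the following property. Every cumulative $k$-greedy run with $\xi\le2^{-Cn}$ has length at least $c\,(n^2+n^3/k)$. By Lemma 1, this order is best possible.*

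**Proof.** For $k>n$ use Theorem 4. Let $k\le n$ and $m=\lceil k^{1/6}\rceil$.

Add to $P_6$ a variable $\sigma_0\in[0,1]$, placed first in the order. The soft constraints are $1-\sigma_0+f\le0$ for $f\in F_6$. They can all be satisfied with $\sigma_0=1$.

Unfolding (4.5) writes each $f$ as a sum of six terms, indexed by six digits between $1$ and $r$. Once the parities of the digits are fixed, each term depends only on its own digit. The soft constraints therefore form 64 blocks of order $r/2$. We repeat every term $m$ times. The blocks then have order $rm/2$, and each soft constraint occurs $m^6\ge k$ times.

The constants in (4.5) are produced by $O(r)$ halvings and additions. We thus have $O(r)$ bounded variables and short constraints. For any choice of soft constraints, the vertices have denominators at most $\Delta=2^{O(r)}$.

Let $R=2^{O(r)}$ be a power of two with $R\ge8\Delta^2$. Give the $i$-th variable in the order the objective coefficient $R^{-i}$. The unique minimizer is then the lexicographically smallest feasible point. Horner's scheme computes this objective with $O(r^2)$ halvings and additions, and all intermediate values are bounded.

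Hence Lemma 3 applies with $S=\Theta(r^2m^2)$. We can take $r=\Theta(\sqrt n/m)$. For large $n$ we then have $2^{-S}<\tau/2$.

Suppose that the soft constraints represented in $W$ are exactly the first $j-1$, where $j\le r^6$. The optimum of $\mathrm{LP}(W)$ has $\sigma_0=0$, and (∗) applies with $v=1$. By Lemma 3(i), every $\xi$-solution violates the $m^6$ triangle inequalities of the $j$-th soft constraint. It violates each of them strictly more than the triangle inequalities of all other soft constraints.

Since $m^6\ge k$, a $k$-greedy round can bring in no soft constraint other than the $j$-th. Induction and (2.1) show that the length is at least $r^6=\Omega(n^3/k)$. □

For $k\le n$, each of these $r^6$ rounds adds exactly $k$ inequalities. The method thus generates a constant fraction of all triangle inequalities, although $\binom n2+1$ of them suffice.

## 5 Dropping Inactive Inequalities

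In this section we make a purging run count from $0$ to $2^d-1$. A bit is set when two particular soft constraints are present together. For the lowest zero bit, these are the most violated soft constraints. For a higher zero bit, only one of the two is violated, and which one it is depends on the parity of the counter. If it is added, it is dropped again after the next increment, unless that bit has become the lowest zero bit.

The variables are $p_l$, $m_l$, $z_{l0}$ and $z_{l1}$ for $1\le l\le d$, and we put $p_{d+1}=0$. For $h\in\{0,1\}$, the function $|p-h|$ is affine on $[0,1]$. The hard constraints are

$$\begin{array}{l}
0\le p_l\le1,\qquad m_1=1,\qquad 0\le m_{l+1}\le\min\{m_l,p_l\}\quad(l<d),\\[2pt]
z_{l0}+z_{l1}\ge0,\\[2pt]
z_{lh}\le U_{lh}:=2-4|p_1-h|+5m_l+3p_l\qquad(h=0,1).
\end{array}\tag{5.1}$$

Level $l$ has four soft constraints,

$$f_{lgh}:=1-p_l-9|p_{l+1}-g|+z_{lh}\le0\qquad(g,h\in\{0,1\}). \tag{5.2}$$

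List the variables $m_l$ and $z_{lh}$ in any order as $y_0,y_1,\dots$. We minimize

$$\sum_{l=1}^d40^{\,l}p_l-\sum_{i\ge0}40^{-i}y_i . \tag{5.3}$$

Let $0\le N<2^d$ have the binary digits $N_1,\dots,N_d$, lowest first, and put $N_{d+1}=0$. Let $\lambda$ be the least index with $N_\lambda=0$. The two constraints of level $l$ with $g=N_{l+1}$ are called *current*. A set of soft constraints is *$N$-admissible* if

- it contains both current constraints of every level with $N_l=1$;
- it contains at most one current constraint of level $\lambda$;
- at every other level with $N_l=0$, it omits the current constraint with $h=N_1$.

Constraints that are not current may or may not belong to the set.

For such a set we define a point $x^*$. It has $p_l=N_l$, and $m_l$ equals $1$ for $l\le\lambda$ and $0$ otherwise. Each $z_{lh}$ is as large as its upper bounds allow. Table 1 lists the resulting values.

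| Level | Case | $U_{lh}$ | $z_{lh}$ | current $f_{lgh}$ |
|---|---|---|---|---|
| $N_l=1$ | either $h$ | $\ge1$ | $0$ | $0$ |
| $l=\lambda$ | constraint in the set | $3$ or $7$ | $-1$ | $0$ |
| $l=\lambda$ | constraint not in the set | $3$ or $7$ | $U_{lh}$ | $\ge4$ |
| $N_l=0$, $l>\lambda$ | $h=N_1$ | $2$ | $2$ | $3$ |
| $N_l=0$, $l>\lambda$ | $h\ne N_1$ | $-2$ | $-2$ | $-1$ |

Table 1: The point $x^*$ of an $N$-admissible set. Every soft constraint that is not current has value at most $1-9+7=-1$.

The table shows that $z_{l0}+z_{l1}\ge0$, so $x^*$ is feasible. For $N=2^d-1$ it satisfies all soft constraints.

We check that $x^*$ is the unique optimum. Take any feasible point, and put $\eta_l=p_l-N_l$ and $\eta=\max_l|\eta_l|$. If $N_l=0$, then $\eta_l\ge0$. If $N_l=1$, adding the two current constraints gives $\eta_l\ge-9|\eta_{l+1}|$. In both cases $\eta_l\ge|\eta_l|-18|\eta_{l+1}|$, and therefore

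$$\sum_l40^{\,l}\eta_l\ge22\,\eta .$$

By (5.1) and (5.2), no $y_i$ exceeds its value at $x^*$ by more than $12\eta$. The second sum in (5.3) thus increases by at most $12\cdot\frac{40}{39}\eta\le13\eta$. So an optimal point has $\eta=0$. Then each $y_i$ is at most its value at $x^*$, and optimality forces equality.

**Theorem 6** *There are constants $c,C,\vartheta>0$ such that, for every large $n$, some unweighted graph with $n$ nodes and maximum degree at most $C$ has the following property. Every greedy $\vartheta$-purging run with $\xi\le2^{-Cn}$ has length at least $2^{cn}$, however many inequalities it adds per round. In each round $j<2^{cn}$, some triangle inequality is violated by more than $\vartheta$.*

**Proof.** After division by $40^{d+1}$, the objective (5.3) is computed by $O(d)$ short equations with bounded variables. We apply Lemma 3 with blocks of order one, $S=\Theta(d)$ and $d=\Theta(n)$. Then $\varepsilon$ is an absolute constant, and the error in Lemma 3(i) is at most $\varepsilon/4$. Put $\vartheta=\varepsilon/2$.

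We identify soft constraints with their triangle inequalities, and call $W$ $N$-admissible if its soft constraints are. The empty set is $0$-admissible. Suppose that $W_j$ is $N$-admissible with $N<2^d-1$. We show that $W_{j+1}$ is $N$-admissible or $(N+1)$-admissible.

Consider first the constraints that are kept. Those with value at most $-1$ at $x^*$ have slack greater than $\vartheta$ at $X_j$, and are dropped. Each remaining soft constraint of $W_j$ has value $0$, and is the only tight upper bound on its variable $z_{lh}$. Dropping it would allow that variable to grow and would lower the optimal value of the linear program. This is excluded by Lemma 3(ii). Hence the soft constraints of $W_j'$ are exactly those in the first two rows of Table 1.

The soft constraints violated by $X_j$ are exactly those in the third and fourth rows. Those in the third row are strictly more violated than those in the fourth.

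If $V_j$ omits a constraint of the third row, then it contains none of the fourth, because the run is greedy. In this case $W_{j+1}$ is $N$-admissible.

Otherwise $W_{j+1}$ contains both current constraints of level $\lambda$. Passing from $N$ to $N+1$ sets bit $\lambda$ and clears all lower bits. We examine the levels in turn.

- At a level $l<\lambda$, bit $l+1$ has changed. So $W_{j+1}$ contains no constraint of this level that is current for $N+1$.
- At a level $l\ge\lambda$, the current constraints are unchanged. If bit $l$ of $N+1$ is $1$, both are present.
- At a level $l>\lambda$ with bit $0$, at most the current constraint with $h=N_1$ is present. The lowest bit of $N+1$ differs from $N_1$.

Thus $W_{j+1}$ is $(N+1)$-admissible.

It follows that, for $j<2^d-1$, the set $W_j$ is $N$-admissible for some $N\le j$. The third row of Table 1 is then nonempty. Every $\xi$-solution of $\mathrm P(W_j)$ therefore violates a triangle inequality by more than $3\varepsilon$. By (2.1), the length of the run is at least $2^d-1$. □

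By Lemma 1, a run on the same graphs that adds all violated inequalities and keeps them has length $O(n^3)$. The exponential length is therefore caused by dropping inactive inequalities.
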